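# Communication-efficient Variance Reduction Needs Randomness or Broadcast in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of bits that a master and $N$ workers must exchange to minimize an average of smooth, strongly convex losses in dimension $d$ with condition number $\kappa$. Quantized variance-reduced methods save bits using two resources: random sampling of workers and a broadcast downlink. We prove that the saving disappears when neither is available. Let $N\ge3$ and $\kappa\ge9$, let the relative squared error $\epsilon$ be below an absolute constant, and let $d$ exceed a fixed polynomial in $N\kappa/\epsilon$. Then the best deterministic protocol over point-to-point links exchanges $\Theta(Nd\sqrt\kappa\log(1/\epsilon))$ bits in the worst case. The lower bound allows arbitrary codes, interaction and local computation. Either resource alone lowers the cost to $d(N+\sqrt{N\kappa})$, up to logarithmic factors. The proof rests on a lemma that prescribes all the inner products between two exponentially small sets of Gaussian matrices.

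## 1. Introduction

When a model is trained across sensors, phones or vehicles, moving bits often costs more time and energy than computing gradients. It is then natural to judge an algorithm by the total number of bits it exchanges, and to ask which of its features lower that number.

We study this question for an average of $N$ losses, each held by one worker. Accelerated gradient descent contacts every worker in every iteration, which amounts to about $N\sqrt\kappa$ contacts per digit of accuracy. Stochastic variance-reduced gradient (SVRG) mostly contacts one random worker at a time (Johnson and Zhang, 2013), and after acceleration it needs about $N+\sqrt{N\kappa}$ contacts (Allen-Zhu, 2017). Ghadikolaei and Magnússon (2020) quantized the inner loop of SVRG on an adaptive grid, and found it far more robust to coarse quantization than gradient descent. Their protocol tosses coins to choose a worker, and broadcasts each iterate at the price of one message. They also note that its messages are longer than those of deterministic methods. Could a deterministic method with a good enough code do without coins and broadcast altogether?

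Existing bounds do not answer this. For unrestricted protocols, Tsitsiklis and Luo (1987) proved a lower bound of order $d\log(1/\epsilon)$ for two nodes. Korhonen and Alistarh (2021) raised it to order $Nd\log(1/\epsilon)$ for $N$ nodes at high accuracy. They also gave a deterministic protocol with an extra factor $\kappa\log\kappa$, and left the true dependence on $\kappa$ open. Vempala et al. (2020) and Ghadiri et al. (2024) treat regression and linear programming. Deterministic quantized methods appear in Magnússon et al. (2020), Ye et al. (2020) and Lin et al. (2022), and randomized ones in Li et al. (2020) and Condat et al. (2026). He et al. (2023) show that unbiased compression saves nothing in the worst case without an assumption such as independence, but they consider only linear-span algorithms.

The closest work is Woodworth and Srebro (2016), who prove that deterministic algorithms need $\Omega(N\sqrt\kappa\log(1/\epsilon))$ gradient or proximal queries. Their bound does not carry over to bits. A worker knows its whole loss, and a message may be much shorter than a vector or may mix many vectors. Indeed, we show that the analogous bit bound is false when broadcast is allowed.

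In this paper, we determine the deterministic point-to-point complexity in high dimension, up to a constant factor. The table gives the total number of bits for $N\ge3$, $\kappa\ge9$, small $\epsilon$, and $d$ above a fixed polynomial in $N\kappa/\epsilon$. Here $\tilde O$ hides $\log^3(N\kappa/\epsilon)$.

| | Deterministic | Randomized |
|---|---|---|
| Point-to-point | $\Theta(Nd\sqrt\kappa\log(1/\epsilon))$ | $\tilde O(d(N+\sqrt{N\kappa}))$ |
| Broadcast | $\tilde O(d(N+\sqrt{N\kappa}))$ | $\tilde O(d(N+\sqrt{N\kappa}))$ |

Our main contribution is the lower bound in the upper-left entry. We know of no earlier lower bound for unrestricted protocols that contains the product $Nd\sqrt\kappa$. The upper bounds combine known techniques.

Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

*Notation:* We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

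## 2. System Model

### 2.1 Problem Statement and Algorithm Model

Worker $i\in[N]$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ with gradient $g_i$. The master holds no data and seeks
$$w^\star=\arg\min_w f(w),\qquad f=\frac1N\sum_{i\in[N]}f_i .$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and each $g_i$ is $L$-Lipschitz. Moreover, $\|w^\star\|\le R$ and $\|g_i(0)\|\le LR$. All nodes know $\mu$, $L$ and $R$, and $\kappa=L/\mu$.

An output $\hat w$ is *$\epsilon$-accurate* if $\|\hat w-w^\star\|^2\le\epsilon R^2$.

**Definition 1 (Protocol).** At each step of a *deterministic point-to-point protocol*, the master uses all the bits seen so far to do one of three things:

- send a bit to one worker;
- ask one worker for a bit;
- stop and output $\hat w$.

The reply of worker $i$ is an arbitrary function of $f_i$ and of the history of its own link. The *cost* is the largest total number of bits over all instances satisfying Assumption 1. In a *broadcast* protocol, a bit sent by the master reaches all workers and is counted once. In a *randomized* protocol, the master may toss coins.

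This is the usual coordinator model, in which timing and silence carry no information.

### 2.2 Quantization

The lower bound assumes nothing about the messages. For the matching upper bound we use error feedback in both directions, as in Tang et al. (2019).

**Definition 2 (Feedback quantizer).** Given $\xi>0$ and vectors $s_1,s_2,\dots$, let $\hat s_k$ be a point of the lattice $(L\xi/\sqrt d)\mathbb Z^d$ nearest to $s_k+\frac1k\sum_{j<k}j(s_j-\hat s_j)$. The sender transmits the integer coordinates of $\hat s_k-\hat s_{k-1}$ with an Elias code.

By construction,
$$\Big\|\sum_{j\le k}j(s_j-\hat s_j)\Big\|\le \frac{kL\xi}{2},\qquad \|\hat s_k-s_k\|\le L\xi. \tag{1}$$
By concavity of the logarithm, message $k$ has $O\big(d\log(2+\|\hat s_k-\hat s_{k-1}\|/(L\xi))\big)$ bits.

**Algorithm 1 (Deterministic quantized acceleration).** Set $T=\lceil14\sqrt\kappa\rceil$, $A_k=k(k+1)/2$, $w_1=0$ and $\rho=R$. Run $\lceil\log_4(1/\epsilon)\rceil$ epochs and output the last $w_T$. Each epoch uses $\xi=\rho T^{-3/2}$ and performs the following for $k=1,\dots,T$.

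1. If $k\ge2$, every node computes $w_k$ from
$$A_kw_k=A_{k-1}\Big(w_{k-1}-\frac{\tilde g_{k-1}}{2L}\Big)+k\Big(w_1-\frac1{16L}\sum_{j<k}j\tilde g_j\Big).\tag{2}$$
2. Worker $i$ sends $g_i(w_k)$ through its feedback quantizer.
3. The master passes the average of the decoded vectors through its own feedback quantizer, and sends the result $\tilde g_k$ to each worker.

After an epoch, set $w_1\leftarrow w_T$ and $\rho\leftarrow\rho/2$. Each quantizer restarts with $\hat s_0$ equal to its last output (initially $0$).

## 3. Main Results

We first give the lower bound, then show that it is attained, and finally show that either coins or broadcast circumvent it.

**Proposition 1.** There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $N\ge3$, $\kappa\ge9$, $0<\epsilon\le\epsilon_0$ and $d\ge(N\kappa/\epsilon)^C$. Every deterministic point-to-point protocol that is $\epsilon$-accurate on all instances satisfying Assumption 1 has cost at least
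$$c\,Nd\sqrt\kappa\,\log(1/\epsilon).$$

For example, a deterministic scheme that polls one worker per iteration with $O(1)$ bits per coordinate needs $\Omega(N\sqrt\kappa\log(1/\epsilon))$ iterations. This holds however it chooses the worker, including by a pseudorandom generator with a fixed seed.

The proof hides a chain of quadratic couplings in the inner products between vectors held by different workers. As in Arjevani and Shamir (2015) and Woodworth and Srebro (2016), successive couplings alternate between two groups. As in the latter work, each coupling is given to workers that have received little attention. The new difficulty is that these workers have already answered arbitrary questions. We show that after $cd$ further bits on a link, its inner products can still be reset to prescribed values without changing any answer. Each coupling therefore costs $\Omega(Nd)$ bits.

The bookkeeping follows the query-to-communication method of Raz and McKenzie (1999), with the blockwise density of Göös et al. (2016). Chattopadhyay et al. (2019) apply that method to inner-product gadgets. Confining the solution to a hidden subspace is an idea from Marsden et al. (2022). The geometric step, Lemma 1, is a Gaussian relative of the forbidden-intersection theorems of Frankl and Rödl (1987) and Keevash and Long (2020). We need its density threshold to be independent of the number of inner products and of the precision.

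**Proposition 2.** Under Assumption 1, for all $N$, $d$, $\kappa$ and $0<\epsilon\le1/2$, Algorithm 1 is $\epsilon$-accurate and has cost $O(Nd\sqrt\kappa\log(1/\epsilon))$.

Thus a constant number of bits per coordinate, on average, preserves the accelerated rate. In the regime of Proposition 1, no deterministic point-to-point protocol improves on this by more than a constant factor.

**Proposition 3.** Under Assumption 1, let $d\ge N$ and $0<\epsilon\le1/2$. Cost
$$O\big(d(N+\sqrt{N\kappa})\log^3(N\kappa/\epsilon)\big)$$
is achieved by

- (a) a randomized point-to-point protocol that is $\epsilon$-accurate with probability at least $1-\epsilon$, and
- (b) a deterministic broadcast protocol that is always $\epsilon$-accurate.

Both are quantized forms of accelerated dual coordinate ascent (Shalev-Shwartz and Zhang, 2016). In (b), every worker follows the iterates and can tell whether it has something useful to send, so greedy selection replaces sampling.

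**Corollary 1.** In the regime of Proposition 1, allowing either randomness or broadcast reduces the optimal cost by a factor of at least $c\sqrt{\min\{N,\kappa\}}/\log^3(N\kappa/\epsilon)$.

Proposition 1 has several limits. The polynomial bound on $d$ is large, and we have not optimized it. Some such condition is needed, since cutting-plane methods cost about $Nd^2$ bits up to logarithmic factors. The hard losses are piecewise quadratic and depend on the protocol. We make no claim for purely quadratic losses or for $N=2$.

## 4. Conclusions

In high dimension, a deterministic protocol over point-to-point links cannot beat quantized accelerated gradient descent in worst-case bits by more than a constant factor. Random sampling and broadcast each remove this barrier, so a network needs only one of them to obtain the savings of variance reduction. We leave open the smallest dimension at which the separation appears, and whether it holds for quadratic losses.

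## Appendix A. Proof of Proposition 1

### A.1 Prescribing inner products

Call a random matrix *Gaussian* if its rows are independent $\mathcal N(0,\mathrm{Id}/D)$ vectors in $\mathbb R^D$, and write $\mathbb P$ for its law. We use two published facts.

- For Gaussian $Z$ and a closed set $\mathcal Z$, we have $\mathbb E\exp(D\operatorname{dist}_F(Z,\mathcal Z)^2/4)\le1/\mathbb P(\mathcal Z)$ (Maurey, 1991).
- For $k\le D$, the singular values of a Gaussian $k\times D$ matrix are within $\sqrt{k/D}+\theta$ of $1$, except with probability $2e^{-D\theta^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1.** There are absolute constants $\eta_0\in(0,1)$ and $C$ with the following property. Let $0<\gamma<1$ and $D\ge Ckl\ln^2(2kl/\gamma)$. Suppose that Borel sets $\mathcal A\subseteq\mathbb R^{k\times D}$ and $\mathcal B\subseteq\mathbb R^{l\times D}$ each have Gaussian measure at least $e^{-\eta_0D}$. If $\|M\|_F^2\le\eta_0$, then $\|XY^{\mathsf T}-M\|_F\le\gamma$ for some $X\in\mathcal A$ and $Y\in\mathcal B$.

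*Proof.* Let $\delta=1/2000$ and take $\eta_0$ small in terms of $\delta$. After discarding at most half of $\mathcal A$, we may assume $\|XX^{\mathsf T}-\mathrm{Id}\|_{\rm op}\le\delta$ on $\mathcal A$. For a triple $(\mathcal A,\mathcal B,M)$, define
$$s=-\frac{\ln\mathbb P(\mathcal A)}D,\quad t=-\frac{\ln\mathbb P(\mathcal B)}D,\quad P=\frac{2M}{\sqrt3},\quad p=\|P\|_F,\quad \Psi=s+768t+4p^2,$$
and let $\mathrm{miss}=\inf_{X\in\mathcal A,Y\in\mathcal B}\|XY^{\mathsf T}-M\|_F$. Initially $\Psi\le\delta^2/2$.

We claim that whenever $\Psi\le\delta^2$, there is a new triple with $\mathcal A'\subseteq\mathcal A$ and
$$\Psi'\le\Psi+\frac{Ckl\ln(2/\gamma)}D,\qquad \mathrm{miss}\le\frac{\mathrm{miss}'}2+\frac\gamma4.\tag{3}$$
The idea is to write $Y=\frac{\sqrt3}2Z+\frac12Y'$, choose $Z$ now, and leave the error for $Y'$ to correct.

*Step 1: many $Z$ nearly work.* Let $\nu$ be $\mathbb P$ conditioned on $\mathcal A$, and let $\omega=2\sqrt{kl/D}$. Put
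$$\mathcal E_Z=\{X\in\mathcal A:\|XZ^{\mathsf T}-P\|_F\le\delta p+\omega\},$$
$$\ell(Z)=\int_{\mathcal E_Z}\exp\Big(D\langle P,XZ^{\mathsf T}\rangle-\frac D2\|P^{\mathsf T}X\|_F^2\Big)\,d\nu(X).$$
The integrand is the likelihood ratio of $Z=P^{\mathsf T}X+W$, with $W$ Gaussian, against a Gaussian $Z$. Under this shifted law, $XZ^{\mathsf T}=XX^{\mathsf T}P+XW^{\mathsf T}$ and $\mathbb E\|XW^{\mathsf T}\|_F^2\le\omega^2/2$. Hence $\mathbb E\ell\ge1/2$.

For independent $X,X'\sim\nu$, we have $\mathbb E\ell^2\le\mathbb Ee^{D\langle X,V\rangle}$, where $V=PP^{\mathsf T}X'$ and $\|V\|_F\le2p^2$. If $p>0$, Jensen's inequality with $\lambda=\delta/p^2\ge1$ gives, for fixed $X'$,
$$\mathbb E_\nu e^{D\langle X,V\rangle}\le\big(e^{sD}e^{2D\lambda^2p^4}\big)^{1/\lambda}\le e^{3\delta p^2D}.$$
The final bound is trivial if $p=0$. By the Paley–Zygmund inequality, the closed set $\mathcal Z=\{\ell\ge1/4\}$ has measure at least $e^{-3\delta p^2D}/16$.

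On $\mathcal E_Z$, the integrand is at most $e^{D(2p^2+\omega^2)}$. Therefore
$$\nu(\mathcal E_Z)\ge\tfrac14e^{-D(2p^2+\omega^2)}\qquad\text{for }Z\in\mathcal Z.$$

*Step 2: choosing $Z$.* Let $\mathcal B_Z=\{Y':\frac{\sqrt3}2Z+\frac12Y'\in\mathcal B\}$ and $\Delta=\operatorname{dist}_F(Z,\mathcal Z)$. Since $\mathbb E\,\mathbb P(\mathcal B_Z)=\mathbb P(\mathcal B)$, Maurey's inequality yields a $Z$ with
$$\mathbb P(\mathcal B_Z)\ge\mathbb P(\mathcal B)\,\mathbb P(\mathcal Z)\,e^{D\Delta^2/4}.$$
Fix this $Z$ and set $\mathcal B'=\mathcal B_Z$. Then
$$0\le t'\le t-\Delta^2/4+3\delta p^2+3/D.$$
In particular $\Delta$ is small, and $\varrho:=\delta p+\omega+2\Delta\le1$.

Comparing $Z$ with its nearest point in $\mathcal Z$ shows that $\|P-XZ^{\mathsf T}\|_F\le\varrho$ on a set of $\nu$-measure at least $\frac14e^{-D(2p^2+\omega^2)}$. Cover the ball of radius $\varrho$ by $(C/\gamma)^{kl}$ balls of radius $\gamma/4$ centered inside it. Let $E$ be the center of the ball most likely to contain $P-XZ^{\mathsf T}$. Let $\mathcal A'$ be the corresponding set of $X$, and let $M'=\sqrt3E$.

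*Step 3: the potential.* We have
$$s'\le s+2p^2+\frac{Ckl\ln(2/\gamma)}D,\qquad 4p'^2\le16\varrho^2\le48\delta^2p^2+48\omega^2+192\Delta^2.$$
The terms in $\Delta^2$ cancel in $\Psi'$, and $2+2304\delta+48\delta^2\le4$. This proves the first part of (3). The second part follows from the identity
$$XY^{\mathsf T}-M=\tfrac12(XY'^{\mathsf T}-M')+\tfrac{\sqrt3}2(XZ^{\mathsf T}-P+E).$$

Apply the claim $\lceil\log_2(10\sqrt l/\gamma)\rceil$ times. The bound on $D$ keeps $\Psi\le\delta^2$ throughout. The last set $\mathcal B$ has measure above $e^{-D/2}$, so it contains a matrix of Frobenius norm at most $\sqrt l+1$. The last miss is therefore at most $5\sqrt l$, and the first is less than $\gamma$. ∎

### A.2 Parameters and spread sets

By rescaling, assume $L=3$, $\mu=3/\kappa\le1/3$ and $R^2=6/\sqrt\mu$. With a small absolute constant $c_0$, fixed in Section A.5, set
$$D=\lfloor d/2\rfloor,\quad m=\lfloor N/3\rfloor,\quad\eta=\eta_0/5,\quad q_0=\sqrt{\eta_0/2},\quad b=\lfloor\eta D/4\rfloor,$$
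$$K_0=\lfloor c_0\ln(1/\epsilon)/\sqrt\mu\rfloor,\quad K_1=\lceil1/\sqrt\mu\rceil,\quad K=K_0+K_1,$$
$$\beta=\epsilon\mu/K^2,\quad\gamma=\beta^2/(10R^2),\quad\sigma=\gamma^2/32,$$
$$r=\lceil2KN/\sigma\rceil,\quad H=10NrD\ln D,\quad n=\lceil NH/(\sigma D)\rceil+K+2.$$
The number $n$ is at most $\ln D$ times a polynomial in $N\kappa/\epsilon$. The hypothesis on $d$ therefore gives $D\ge n^3$. Together with $\epsilon\le\epsilon_0$, this justifies the numerical estimates below.

Let $\mathcal X$ be a $(1/D)$-net of the unit sphere of $\mathbb R^D$, with at most $(3D)^D$ points. Let $\pi$ be the law of the net point nearest to a uniform unit vector, and use the same letter for its product measures. For every unit vector $z$,
$$\pi\{x:|\langle x,z\rangle|>\gamma\}\le2e^{-4\sigma D}.\tag{4}$$
Call a tuple of net points *regular* if its Gram matrix is within $\gamma$ of $\mathrm{Id}$ in Frobenius norm. Two independent draws satisfy $\mathbb E\langle x,x'\rangle^2\le3/D$. By Markov's inequality, a tuple of at most $n$ draws is regular with probability at least $3/4$.

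For a list $u$ of unit vectors, let $u^\perp$ be the set of tuples $x$ with $|\langle x_j,u_a\rangle|\le\gamma$ for all $j$ and $a$. For a set $\mathcal A$ of tuples, the *section* $\mathcal A[x_I]$ is the set of values of the other coordinates that complete $x_I$ to an element of $\mathcal A$. A nonempty $\mathcal A$ is *$\Delta$-spread* if
$$\pi(\mathcal A[x_I])\le e^{\Delta+\sigma D|I|}\,\pi(\mathcal A)\qquad\text{for all }I,\ x_I.$$
Two facts are immediate.

- **(S1)** A subset of relative measure at least $e^{-\Delta'}$ in a $\Delta$-spread set is $(\Delta+\Delta')$-spread.
- **(S2)** Every nonempty $\mathcal A$ has a $0$-spread section with $\pi(\mathcal A[x_I])\ge e^{\sigma D|I|}\pi(\mathcal A)$. To find one, maximize $\pi(\mathcal A[x_I])e^{-\sigma D|I|}$.

We call the vectors $x_j$ *rows* and the vectors $u_a$ *columns*. A *target* is a matrix $M$ that is either zero, or has one entry $q_0$ and one entry $-q_0$ in its first row and zeros elsewhere. We say that $x_I$ *realizes $M$ in $\mathcal A$ against $u$* if $1\in I$, $|I|\le1/\sigma$, and
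$$|\langle x_j,u_a\rangle-M_{ja}|\le\gamma\ \ \text{for all }j\in I\text{ and all }a,\qquad \pi(\mathcal A[x_I]\cap u^\perp)\ge2^{-r-4}\pi(\mathcal A).$$

**Lemma 2.** Let $\mathcal A\subseteq\mathcal X^{r'}$ and $\mathcal B\subseteq\mathcal X^{n'}$ be $\eta D$-spread, where $1\le r'\le r$ and $2\le n'\le n$. Every target is realized in $\mathcal A$ against some $u\in\mathcal B$.

*Proof.* Let $\nu$ be $\pi$ conditioned on $\mathcal A$. Its marginal on $I$ has density $\rho(x_I)=\pi(\mathcal A[x_I])/\pi(\mathcal A)$ with respect to $\pi$. Put $I_0=\{1\}$. For $x\in\mathcal A$, let $I(x)\supseteq I_0$ maximize $\rho(x_I)e^{-2\sigma D|I|}$.

The tuples with $\rho(x_{I_0})\ge1/2$ have $\nu$-measure at least $1/2$. For such a tuple and $I=I(x)$,
$$\tfrac12e^{2\sigma D(|I|-|I_0|)}\le\rho(x_I)\le e^{\eta D+\sigma D|I|}.$$
As $|I_0|\le2$, this gives $\sigma|I|\le2\eta$ and $\frac12\le\rho(x_I)\le e^{3\eta D}$. Among these tuples, choose a class $\mathcal E$ with a common value $I(x)=I$ and with $\nu(\mathcal E)\ge2^{-r-1}$. Let
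$$\hat{\mathcal A}=\{x_I:\nu(\mathcal E\mid x_I)\ge2^{-r-2}\}.$$
This set has $\nu$-measure at least $2^{-r-2}$, so $\pi(\hat{\mathcal A})\ge e^{-4\eta D}$.

Every $x_I\in\hat{\mathcal A}$ satisfies $\pi(\mathcal E[x_I])\ge2^{-r-3}\pi(\mathcal A)$. Moreover, under $\pi$ conditioned on $\mathcal E[x_I]$, each remaining row has density at most $2^{r+2}e^{2\sigma D}\le e^{3\sigma D}$. This follows from the maximality of $I$ against $I\cup\{j\}$.

Treat $\mathcal B$ in the same way, with $n$ in place of $r$, starting from two columns that contain the nonzero entries of $M$. This gives an index set $I'$, a class $\mathcal E'$ and a set $\hat{\mathcal B}$.

Consider the Gaussian matrices whose rows have norms within $\gamma/8$ of $1$ and whose directions round to a tuple in $\hat{\mathcal A}$. They have measure at least $e^{-5\eta D}$, and the same holds for $\hat{\mathcal B}$. Apply Lemma 1 with precision $\gamma/4$ and round the result. This gives $x_I\in\hat{\mathcal A}$ and $u_{I'}\in\hat{\mathcal B}$ whose inner products are within $\gamma$ of $M$ on $I\times I'$.

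Now draw the remaining rows from $\mathcal E[x_I]$ and, independently, the remaining columns from $\mathcal E'[u_{I'}]$. Each inner product outside $I\times I'$ pairs a vector of density at most $e^{3\sigma D}$ with an independent unit vector. By (4), all of them are at most $\gamma$ in absolute value with probability at least $1-2rne^{-\sigma D}\ge1/2$. Fix a $u$ for which the conditional probability is at least $1/2$. ∎

### A.3 The losses and the choice of columns

Suppose that an $\epsilon$-accurate protocol has cost at most $K_0\lfloor mb/2\rfloor$. This quantity is at least $cNd\sqrt\kappa\log(1/\epsilon)$, so it suffices to derive a contradiction.

Split the workers into groups $0$ and $1$, each of size $m$, and $N-2m$ *anchors*. Let $w^0,w^1\in\mathbb R^D$ be the first two blocks of coordinates of $w$, and let $\phi(t)=\frac12(|t|-\beta)_+^2$. A worker in group $e$ holds a regular tuple of $r$ rows and the loss
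$$f_i(w)=\frac\mu2\|w\|^2+\sum_{j\in[r]}\phi(\langle x_j,w^e\rangle).$$

The anchors share a regular $u\in\mathcal X^n$ and an index $a_0$, both chosen below. Since $u$ is regular, there are orthonormal vectors $\tilde u_a$ with $\|\tilde u_a-u_a\|\le\gamma$. Let $v_a\in\mathbb R^d$ equal $\tilde u_a/\sqrt2$ in both blocks and zero elsewhere. Every anchor holds
$$f_i(w)=\frac\mu2\|w\|^2+\frac12\|w-v_{a_0}\|^2-\sum_{a\ne a_0}\phi(\langle v_a,w\rangle).$$
The function $t^2/2-\phi(t)$ is the Huber function. Hence all these losses are $\mu$-strongly convex and $3$-smooth, with $f_i(w)\ge\frac\mu2\|w\|^2$ and $\|g_i(0)\|\le1$.

A *state* consists of:

- a group worker;
- a history of its link, no longer than the cost of the protocol;
- values for some of its rows, called *fixed*, while the other rows are *live*;
- a list $\mathcal F$ of at most $Nr$ net points.

For a state, let $\mathcal S\subseteq\mathcal F^\perp$ be the set of values of the live rows for which the full tuple is regular and produces the replies in the history. The set $\mathcal S$ does not involve $u$. A history step has four possible values (direction and bit) and the cost is at most $rD$, so there are at most $e^H/4$ states.

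A *defence* of a state against $u$ is a pair $(\mathcal A,J)$, with $\mathcal A\subseteq\mathcal S$ and $J\subseteq[n]$, that satisfies three conditions.

- **(D1)** $\pi(\mathcal A)\ge\pi(\mathcal S\cap u^\perp)$.
- **(D2)** $|J|\le H/(\sigma D)$.
- **(D3)** Extend the history by at most $b$ bits, and let $\mathcal A'$ be the part of $\mathcal A$ consistent with the extension. If $\pi(\mathcal A')\ge2^{-b}\pi(\mathcal A)$, then every target vanishing on the columns in $J$ is realized in $\mathcal A'$ against $u$.

**Lemma 3.** There is a regular $u\in\mathcal X^n$ with the following property. Every state that has a live row, and for which $\mathcal S\cap u^\perp$ is $1$-spread, has a defence against $u$.

*Proof.* Fix a state. Let $\mathcal U$ be the set of $u$ for which $\mathcal S\cap u^\perp$ is $1$-spread but no defence exists. By a union bound over states, it suffices to show that $\pi(\mathcal U)<e^{-H}$.

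Suppose otherwise. By (S2), $\mathcal U$ has a $0$-spread section $\mathcal B=\mathcal U[u_J]$ with $|J|\le H/(\sigma D)$. Among the elements of $\mathcal U$ that extend $u_J$, let $u^*$ maximize $\pi(\mathcal S\cap (u^*)^{\perp})$. Put $\mathcal A=\mathcal S\cap (u^*)^{\perp}$. Then $\mathcal A$ is $1$-spread and lies in $u_J^\perp$. Conditions (D1) and (D2) hold for every $u\in\mathcal U$ that extends $u_J$.

Fix an extension and a target as in (D3). By (S1), the set $\mathcal A'$ is $\eta D$-spread. Consider the elements of $\mathcal B$ against which the target is not realized. They have relative measure less than $e^{-\eta D}$, since otherwise they would form an $\eta D$-spread set and contradict Lemma 2. The columns in $J$ need no attention here, because $\mathcal A\subseteq u_J^\perp$.

There are at most $4^{b+1}$ extensions and $n^2$ targets, and $4^{b+1}n^2e^{-\eta D}<1$. Thus $(\mathcal A,J)$ is a defence against some $u\in\mathcal U$, a contradiction. ∎

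### A.4 The adversary

Fix $u$ from Lemma 3. The adversary maintains a state for each group worker, and we write $\mathcal T=\mathcal S\cap u^\perp$. Initially the history and the list are empty, and no row is fixed. By (4), $\pi(\mathcal T)\ge1/2$. The adversary uses three operations.

*Preparing a group.* For each worker in the group, fix rows as in (S2), so that $\mathcal T$ becomes $0$-spread. Then set every list $\mathcal F$ in the group to all the fixed rows of the group. Each live row has density at most $e^{\sigma D}$, so by (4) this removes at most half of $\mathcal T$. Hence $\mathcal T$ is $1$-spread, and we *open* a defence $(\mathcal A,J)$ for each worker.

*Closing a defence with a target.* Fix the rows $x_I$ that realize the target, as supplied by (D3).

*Replying.* Anchors reply truthfully. A worker with an open defence gives a reply that keeps at least half the measure of the consistent part of $\mathcal A$. Any other group worker does the same with $\mathcal T$. Once a link has carried $b$ bits since its defence was opened, the defence is closed with the zero target.

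Before the protocol starts, prepare group $1$ and choose $a_0$ outside all its sets $J$. This determines the anchors' loss. For $k=1,\dots,K$, *phase $k$* consists of four steps.

1. Run the protocol for $\lfloor mb/2\rfloor$ bits, or until it stops.
2. Prepare group $k+1\bmod2$.
3. Choose a new index $a_k$ outside the sets $J$ of all open defences. By (D2) and the choice of $n$, one exists.
4. Close every open defence of group $k\bmod2$ with the target that has $q_0$ in column $a_{k-1}$ and $-q_0$ in column $a_k$.

Step 4 is legitimate because $a_{k-1}$ was also chosen outside the sets $J$ of these defences. The rows that receive a nonzero target in step 4 form *tie $k$*. At most $m/2$ defences close early in step 1, so each tie has between $m/2\ge N/10$ and $N$ rows.

We check that live rows never run out. Track $\ln\pi(\mathcal T)$, or the logarithm of the measure of the consistent part of $\mathcal A$ while a defence is open. This quantity starts above $-1$ and is never positive. It loses at most $1$ per bit, $1$ per preparation and $r+4$ per closing. It gains at least $\sigma D$ for each row fixed by (S2). A link carries at most $KND$ bits, so (S2) fixes at most $K(N+1)/\sigma$ rows of a worker. Closings fix at most $K/\sigma$ more, and the total is less than $r$. In particular, $\mathcal T$ is nonempty at the end of every phase.

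Completing each worker's tuple by an element of $\mathcal T$ gives an instance consistent with all the histories. Let *instance I* be such a completion after phase $K_0$, and *instance II* one after phase $K$. We verify below that $\|w^\star\|\le R$ for both. The protocol must therefore have stopped by the end of phase $K_0$, since it would otherwise exceed its cost on instance I. The later phases carry no bits, so **the protocol gives the same output on both instances.**

The *level* of a row is the last phase for which it was live when its worker's defence was opened, or $0$ if there is no such phase. The rows of tie $k$ have level $k$. View each row as a vector in its group's block of $\mathbb R^d$, and put $q=q_0/\sqrt2$. Both instances have the following properties.

- **(P1)** The inner product $\langle x,v_a\rangle$ is within $2\gamma$ of $q$ if $x$ is in tie $k$ and $a=a_{k-1}$. It is within $2\gamma$ of $-q$ if $x$ is in tie $k$ and $a=a_k$. In all other cases it is within $2\gamma$ of $0$.
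- **(P2)** Rows of different levels satisfy $|\langle x,x'\rangle|\le\gamma$.

For (P2), rows from different groups lie in different blocks. Within a group, the row of lower level was in the list $\mathcal F$ while the other row was still live.

### A.5 The two minimizers are far apart

Fix either instance, and let $K'\in\{K_0,K\}$ be its number of ties. Put $\alpha=(N-2m)/N\in[1/3,1]$.

*Size of the minimizer.* Evaluate $f$ at $\sum_{k=0}^{K'}(1-k\sqrt\mu)_+v_{a_k}$. The ridge term is at most $\sqrt\mu$, and so is the rest of the anchor term. By (P1), rows outside the ties contribute nothing. At most $2/\sqrt\mu$ ties contribute, each at most $q^2\mu/2$. Hence $\frac\mu2\|w^\star\|^2\le3\sqrt\mu$, that is, $\|w^\star\|\le R$.

*Optimality conditions.* Let $\zeta_a=\langle v_a,w^\star\rangle$. For every row $x$ of every worker, let $\lambda_x=\phi'(\langle x,w^\star\rangle)/N$. Then $\nabla f(w^\star)=0$ reads
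$$w^\star=\sum_ay_av_a-\sum_kz_k,\qquad z_k=\frac1{\mu+\alpha}\sum_{x\text{ of level }k}\lambda_xx,\tag{5}$$
where
$$y_{a_0}=\frac\alpha{\mu+\alpha}\ge\frac12,\qquad y_a=\frac{\alpha\,\phi'(\zeta_a)}{\mu+\alpha}\quad(a\ne a_0).$$
For $a\ne a_0$, this gives $|y_a|\le|\zeta_a|\le2|y_a|+\beta$. Since $|\phi'(t)|\le t^2/\beta$, we also have
$$\sum_a|y_a|\le1+R^2/\beta,\qquad \sum_x|\lambda_x|\le2R^2/\beta.\tag{6}$$

Let $\Lambda_k$ be the sum of $\lambda_x$ over tie $k$, with $\Lambda_{K'+1}=0$. Take the inner product of (5) with $v_a$, and use (P1), (6) and $|\phi'(t)-t|\le\beta$. This gives
$$|\mu\zeta_{a_k}-q(\Lambda_k-\Lambda_{k+1})|\le2\beta\quad(1\le k\le K'),\qquad \mu|\zeta_a|\le2\beta\quad(a\notin\{a_0,\dots,a_{K'}\}).\tag{7}$$
With $\Sigma_k=\sum_{l=k}^{K'}|y_{a_l}|$, summing the first inequality yields
$$q|\Lambda_k|\le2\mu\Sigma_k+3K\beta.\tag{8}$$

*Each tie resists stretching.* Let $1\le k\le K'$ and $\tau_k=q(y_{a_{k-1}}-y_{a_k})$. By (5), (6), (P1), (P2) and the choice of $\gamma$, every row $x$ of level $k$ satisfies
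$$\big|\langle x,w^\star\rangle-\tau_k\mathbf 1\{x\text{ in tie }k\}+\langle x,z_k\rangle\big|\le\beta.\tag{9}$$
Multiply by $\lambda_x$, sum over level $k$, and use $\lambda_x\langle x,w^\star\rangle=N\lambda_x^2+\beta|\lambda_x|$. We obtain
$$N\sum_{x\text{ of level }k}\lambda_x^2+(\mu+\alpha)\|z_k\|^2\le\tau_k\Lambda_k.$$
The tie has at least $N/10$ rows, so one of them satisfies $N|\lambda_x|\le\sqrt{10\tau_k\Lambda_k}$. For that row, (9) gives
$$|\tau_k|\le N|\lambda_x|+\|z_k\|+2\beta\le5\sqrt{\tau_k\Lambda_k}+2\beta.$$
Hence $|\tau_k|\le25|\Lambda_k|+4\beta$. Together with (8), this yields
$$|y_{a_{k-1}}|\le|y_{a_k}|+C\mu\Sigma_k+CK\beta.$$

*Slow decay.* Put $W_k=|y_{a_k}|+\sqrt\mu\,\Sigma_k$. The last inequality gives
$$W_{k-1}\le(1+C_1\sqrt\mu)W_k+CK\beta$$
for an absolute constant $C_1$. Also $W_0\ge1/2$. Choose $c_0=1/(4C_1)$. For small $\epsilon_0$ and all $k\le K'$,
$$W_k\ge\tfrac12e^{-C_1\sqrt\mu K}-CK^2\beta\ge c\,\epsilon^{1/4}.$$

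In instance II, the average of $W_k$ over $K_0<k\le K$ is at most $2\sqrt\mu\,\Sigma_{K_0+1}$. Therefore
$$\sum_{k=K_0+1}^K|\langle v_{a_k},w^\star_{\rm II}\rangle|\ge c\,\epsilon^{1/4}/\sqrt\mu.$$
In instance I, the second part of (7) bounds the same sum by $2K_1\beta/\mu\le2\epsilon$. The vectors $v_a$ are orthonormal, so the Cauchy–Schwarz inequality gives
$$\|w^\star_{\rm I}-w^\star_{\rm II}\|\ge c\,\epsilon^{1/4}R>2\sqrt\epsilon\,R$$
for small $\epsilon_0$. No output is $\epsilon$-accurate for both instances. This contradiction proves Proposition 1. ∎

## Appendix B. Proof of Proposition 2

In this appendix, write $s_k=\nabla f(w_k)$ and $G_k=\frac1N\sum_i\|g_i(w_k)-g_i(w_{k-1})\|^2$.

**Lemma 4.** Run (2) with $T=\lceil14\sqrt\kappa\rceil$, $\|w_1-w^\star\|\le\rho$ and $\xi=\rho T^{-3/2}$. Suppose that $\|\sum_{j\le k}j(\tilde g_j-s_j)\|\le kL\xi$ for all $k$. Then
$$A_k\big(f(w_k)-f(w^\star)\big)\le11L\rho^2\ \ (k\le T),\qquad \sum_{k=2}^Tk^2G_k\le176L^2\rho^2,\qquad \|w_T-w^\star\|\le\rho/2.$$

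*Proof.* Let $z_k=w_1-\frac1{16L}\sum_{j<k}js_j$. The hypothesis gives $\|\tilde g_k-s_k\|\le2L\xi$, so (2) can be written as
$$A_{k-1}(w_k-w_{k-1})+k(w_k-z_k)=A_{k-1}\Big(e_k-\frac{s_{k-1}}{2L}\Big),\qquad\|e_k\|\le2\xi.$$
Put $V_k=A_k(f(w_k)-f(w^\star))+8L\|z_{k+1}-w^\star\|^2$. Then $V_1\le9L\rho^2$.

Convexity and smoothness of the $f_i$ give
$$f(w_k)-f(w_{k-1})\le\langle s_k,w_k-w_{k-1}\rangle-\frac{G_k}{2L},\qquad f(w_k)-f(w^\star)\le\langle s_k,w_k-w^\star\rangle.$$
For $k\ge2$ we have $k^2\le4A_{k-1}$, and thus
$$V_k-V_{k-1}\le A_{k-1}\Big(\Big\langle s_k,e_k-\frac{s_{k-1}}{2L}\Big\rangle-\frac{G_k}{2L}+\frac{\|s_k\|^2}{8L}\Big)\le A_{k-1}\Big(8L\xi^2-\frac{G_k}{4L}\Big).$$
The second step uses $-2\langle s_k,s_{k-1}\rangle\le G_k-\|s_k\|^2$ and $\langle s_k,e_k\rangle\le\|s_k\|^2/(8L)+2L\|e_k\|^2$.

Summing, with $\sum_{k\le T}A_{k-1}\le T^3/6$, proves the first two claims. Strong convexity then gives $\|w_T-w^\star\|^2\le44\kappa\rho^2/T^2\le\rho^2/4$. ∎

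By (1), the two quantization stages together satisfy the hypothesis of Lemma 4. Each epoch therefore halves $\rho$, which proves accuracy.

By (1) and concavity, step $k\ge2$ uses $O(Nd\ln(2+\sqrt{G_k}/(L\xi)))$ bits, counting both directions. Moreover,
$$\ln\Big(2+\frac{\sqrt{G_k}}{L\xi}\Big)\le\ln\frac Tk+1+\frac{k^2G_k}{T^2L^2\xi^2}.$$
By Lemma 4, the right-hand side sums to $O(T)$ over an epoch.

Step $1$ costs $O(Nd\log T)$ bits in the first epoch, because $\|g_i(0)\|\le LR$. In later epochs it costs $O(Nd)$ bits, because the same gradients were just sent on a lattice twice as coarse. Each epoch thus costs $O(Nd\sqrt\kappa)$ bits. ∎

## Appendix C. Proof of Proposition 3

Scale so that $L=R=1$, and put $\chi=N\kappa/\epsilon$ and $\lambda=1/N$. The Moreau envelope
$$f_\lambda(v)=\min_w\Big\{f(w)+\frac\lambda2\|w-v\|^2\Big\}$$
is $\lambda$-smooth, has minimizer $w^\star$, and has condition number at most $1+\kappa/N$. The master runs the epochs of recursion (2) on $f_\lambda$. By Lemma 4, applied to this single function, it suffices to compute $\nabla f_\lambda(v)$ to accuracy $\chi^{-C}$ at $O(\sqrt{1+\kappa/N}\log(1/\epsilon))$ points $v$ of norm at most $\chi^C$. We show that each such computation costs $O(Nd\log^2\chi)$ bits.

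For dual vectors $y_1,\dots,y_N$ with average $\bar y$, and convex conjugates $f_i^*$, define
$$\Phi=f_\lambda(v)+\frac1N\sum_if_i^*(y_i)-\langle\bar y,v\rangle+\frac{\|\bar y\|^2}{2\lambda},$$
$$w=v-\frac{\bar y}\lambda,\qquad \Gamma_i=f_i(w)+f_i^*(y_i)-\langle y_i,w\rangle\ge0.$$
Fenchel duality gives $\min\Phi=0$ and
$$\frac{\|\bar y-\nabla f_\lambda(v)\|^2}{2\lambda}\le\Phi\le\frac1N\sum_i\Gamma_i.$$

An *update* of worker $i$ replaces $y_i$ by $(y_i+g_i(w))/2$. With $\Delta=g_i(w)-y_i$, the $1$-strong convexity of $f_i^*$ shows that an update changes $N\Phi$ by at most
$$-\frac{\Gamma_i}2-\frac{\|\Delta\|^2}8+\frac{\|\Delta\|^2}{8\lambda N}=-\frac{\Gamma_i}2.$$
In particular, $\Gamma_i\le2N\Phi$. Start from $y=0$, where $\Phi\le\chi^C$ by Assumption 1.

For (a), the master picks $i$ uniformly, sends it $w$, and receives the new $y_i$. An exact update multiplies $\mathbb E\Phi$ by at most $1-1/(2N)$.

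For (b), the master rebroadcasts every new $y_i$ and its index, so all workers know $v$ and $w$. Each worker reports $\lceil\log_2\max\{\Gamma_i,\theta\}\rceil$, where $\theta$ is a sufficiently small inverse power of $\chi$. The master updates a worker with the largest report. Either that worker has $\Gamma_i\ge\Phi/2$, or $\Phi\le2\theta$ already. An exact update therefore replaces $\Phi$ by at most $\max\{(1-1/(4N))\Phi,2\theta\}$. The reports cost $O(N\log\chi)=O(d\log\chi)$ bits per update.

It remains to round the transmitted vectors. The nonnegative function $\Phi$ has a $(\kappa+N)$-Lipschitz gradient, so $\sqrt\Phi$ is $\sqrt{\kappa+N}$-Lipschitz. Rounding $w$ and $y_i$ to Euclidean accuracy $\chi^{-C'}$ thus adds at most $2\sqrt{\kappa+N}\,\chi^{-C'}$ to $\sqrt\Phi$ per update. Exact updates never increase $\Phi$, and $\Phi$ is $(1/N)$-strongly convex with a minimizer of norm at most $\chi^C$. All transmitted vectors therefore have norm polynomial in $\chi$, and each takes $O(d\log\chi)$ bits.

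With $C'$ large enough, $O(N\log\chi)$ updates bring $\sqrt\Phi$ below any prescribed inverse power of $\chi$. This holds always in (b), and in expectation in (a). In (a), Markov's inequality and a union bound make all the gradient computations accurate with probability at least $1-\epsilon$. The master aborts if a point $v$ exceeds its norm bound, so the cost bound holds on every run. ∎
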